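# Why Is Greedy Optimal? A Short Proof for Directional Coverage Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Chumpitaz-Flores, Duong, Borrero, and Hua show that greedy selection of uncertainty directions attains a $1-1/e$ fraction of the optimal support coverage, and that no polynomial time method does better unless $P=NP$. Their lower bound invokes Feige's theorem on maximum coverage, which rests on the PCP theorem, parallel repetition, and a multi-prover protocol. We prove the full result, including Feige's threshold, from the basic PCP theorem alone. There is one reduction. Its analysis uses the variance of a sample mean, an elementary bound on a product, and the Cauchy–Schwarz and Jensen inequalities.

## 1 Introduction

The greedy guarantee for a coverage objective takes a few lines to prove, while the matching lower bound is normally imported from a long chain of results. This paper asks: How much of that chain is needed to show that greedy selection of directions is optimal?

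The target is the main theorem of Chumpitaz-Flores et al. [2026], the tight $1-1/e$ threshold stated in their Theorems 4.3–4.5 and Corollary 4.6. They obtain it by citing Nemhauser et al. [1978] and Feige [1998]. We prove both halves without these citations. The greedy argument is the classical one, and the simplification is in the hardness half.

The reduction draws on Feige's partition systems, on dummy questions [Feige and Kilian, 2000], on fortification [Moshkovitz, 2014], and on collision values [Dinur and Steurer, 2014]. Appendix A identifies what is taken from each.

**Contributions.**

- **Conceptually:** Each element to be covered contains one independent sample for every possible answer. The conditional probability that it is missed is then an exact product, which yields the constant $1/e$. This removes the multi-prover protocol and its later substitute, agreement soundness.
- **Technically:** One variance estimate, applied twice, replaces the parallel repetition theorem. It works for any gap 3SAT formula, with no regularity or expansion assumption.

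## 2 Problem Setup and Initial Gap

### 2.1 Dictionaries and Support Coverage

An instance consists of a dictionary $\mathcal D=\{d_1,\dots,d_N\}\subset\mathbb R^p$, a nonempty finite set $\mathcal T\subset\mathbb R^p$ of evaluation directions, and an integer budget $B\ge1$. Put $d_0=0$. For $S\subseteq[N]$, define

$$
M_S(s):=\max_{i\in S\cup\{0\}}\langle d_i,s\rangle,
\qquad
F(S):=\frac1{|\mathcal T|}\sum_{s\in\mathcal T}M_S(s).
$$

The design problem is

$$
\mathrm{OPT}:=\max\{F(S):\ S\subseteq[N],\ |S|\le B\}.\tag{$\mathsf P_{\rm cov}$}
$$

### 2.2 Gap Satisfiability

A *formula* is a conjunction of clauses, each a disjunction of three literals. It is *$\gamma$-unsatisfiable* if every assignment falsifies at least a $\gamma$ fraction of its clauses. The following is the only external theorem used.

**Theorem 2.1** (PCP theorem; Arora and Safra [1998], Arora et al. [1998]). *There is a constant $\gamma\in(0,1)$ for which it is NP hard to distinguish satisfiable formulas from $\gamma$-unsatisfiable formulas.*

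## 3 Reduction and Theoretical Guarantees

### 3.1 Arrays, Labels, and Tests

Let $\varphi$ be a formula with $m$ clauses. Fix an integer $k\ge1$ and set

$$
\ell:=16^k,\qquad \delta_k:=(1-\gamma/3)^k+2^{-k}.
$$

**Arrays and labels.** An *array* $A$ is a $k\times\ell$ matrix of clauses of $\varphi$, with repetitions allowed. A *label* $\sigma$ of $A$ chooses, separately for each entry, an assignment to the variables of that clause which satisfies it.

**Marks.** A *marked array* $z$ is an array in which one of the $3\ell$ literal positions of each row is marked. Write $y(z)$ for the $k$-tuple of marked variables. For a label $\sigma$ of the array, write $\sigma(z)\in\{0,1\}^k$ for the values it gives these variables in the marked entries.

**Tests.** A *test* is a family $\omega=(z_a)_{a\in\{0,1\}^k}$ of marked arrays that all have the same tuple $y(z_a)$. A random test is drawn in two steps:

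1. Draw a uniform marked array $z$ and put $y=y(z)$.
2. For each $a\in\{0,1\}^k$ independently, draw $z_a$ uniformly subject to $y(z_a)=y$.

**Coverage.** A pair $(A,\sigma)$, consisting of an array and one of its labels, *covers* $\omega$ if there is an $a$ such that

$$
z_a\text{ is a marking of }A\qquad\text{and}\qquad\sigma(z_a)=a.
$$

For a set $S$ of pairs, let $\operatorname{cov}(S)$ be the probability that some pair in $S$ covers a random test. The budget is the number of arrays, $B:=m^{k\ell}$. Pairs will become atoms, and tests will become evaluation directions.

### 3.2 Collision Bound

When $\varphi$ is far from satisfiable, the marked variables do not predict the values that a label gives them.

**Proposition 3.1** (Collision bound). *Suppose $\varphi$ is $\gamma$-unsatisfiable. Let $A$ be a uniform array, and let $\sigma$ be a label of $A$ chosen by any randomized rule. Form $z$ by marking a uniform position in each row, independently of each other and of $(A,\sigma)$. Then*

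$$
\mathbb E\sum_{a\in\{0,1\}^k}\mathbb P\big(\sigma(z)=a\mid y(z)\big)^2\ \le\ \delta_k .
$$

*Sketch (full proof in App. C.1).* The rows are so long that the answers in earlier rows barely bias the next marked clause. The best prediction of the next bit is an assignment, and so falsifies a $\gamma$ fraction of the clauses. Each row therefore multiplies the collision probability by at most $1-\gamma/3$, up to a small additive error.

### 3.3 Coverage Gap

**Theorem 3.2** (Coverage gap).

1. *If $\varphi$ is satisfiable, some $B$ pairs cover every test.*
2. *If $\varphi$ is $\gamma$-unsatisfiable, every set $S$ of at most $B$ pairs satisfies $\operatorname{cov}(S)\le1-1/e+\delta_k^{1/4}$.*

*Sketch (full proof in App. C.2).* A satisfying assignment $\tau$ covers a test through the index $a=\tau(y)$. For a general $S$, the indices $a$ give conditionally independent chances of covering the test. The budget makes their expected sum at most $1$, and Proposition 3.1 makes the largest one small on average. All of them fail with probability at least about $1/e$.

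## 4 Greedy Selection and Optimality Guarantees

We state the lower bound first and then the guarantee that matches it.

**Theorem 4.1** (NP hardness and hardness of approximation). *For every $\varepsilon\in(0,1/e)$, it is NP hard to distinguish instances of $(\mathsf P_{\rm cov})$ with $\mathrm{OPT}=1$ from instances with $\mathrm{OPT}\le1-1/e+\varepsilon$. This holds even if all vectors in $\mathcal D$ and $\mathcal T$ have entries in $\{0,1\}$.*

*Sketch (full proof in App. C.3).* Give each test a number of coordinates roughly proportional to its probability. Let the atoms be the incidence vectors of the pairs, let $\mathcal T$ be the standard basis, and apply Theorem 3.2.

The greedy algorithm starts from the empty set. It adds an index of largest marginal gain in $F$ until it has chosen $\min\{B,N\}$ indices.

**Theorem 4.2** (Greedy guarantee). *On every instance, $F(S_{\rm greedy})\ge(1-1/e)\,\mathrm{OPT}$.*

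**Corollary 4.3** (Optimality of greedy). *Greedy attains the factor $1-1/e$ in polynomial time. Unless $P=NP$, there is no $\varepsilon>0$ for which a polynomial time algorithm always returns a set $S$ with $|S|\le B$ and $F(S)\ge(1-1/e+\varepsilon)\,\mathrm{OPT}$.*

These two statements are proved in Appendices C.4 and C.5.

## 5 Discussion

**In what sense is the proof simpler?** The shortest earlier route that we know also starts from Theorem 2.1. The table compares the steps that follow it.

| Step | Earlier proofs | This proof |
|---|---|---|
| Prepare the formula | Regularize it; the short repetition proofs also use expanders or extractors | Not needed |
| Amplify the gap | A parallel repetition theorem for general, expanding, or fortified games | One variance estimate (App. C.1) |
| Pass from two provers to many | A multi-prover protocol, agreement soundness, or tuples of neighbors | Not needed |
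| Bound the coverage | Set aside constraints with long lists or agreeing labels, then analyze the gadget on the rest | One product formula and Cauchy–Schwarz (App. C.2) |

**Does the PCP theorem contain the difficulty?** It supplies an unspecified gap for 3SAT and says nothing about $1-1/e$. It is the point where Feige's proof begins. Every step from there to the threshold is proved in Appendix C.

**What if Label Cover hardness is taken for granted?** Then Proposition 3.1 can be skipped. Given a left-regular projection game with constant alphabets, read arrays as left vertices, marked arrays as edges, $y(z)$ as the right endpoint, and $\{0,1\}^k$ as the right alphabet. The quantity $\mathbb E\max_a\rho_y(a)$ in (7) below is the success probability of a randomized labeling, so it is at most the value of the game. Appendix C.2 then gives $\operatorname{cov}(S)\le1-1/e+\sqrt{\text{value}}$ directly from ordinary soundness.

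## 6 Conclusions

The optimality of greedy directional design follows from gap 3SAT by one elementary reduction. Long rows make the answers unpredictable, and one independent sample per answer turns this into the constant $1-1/e$. The hard instances are unweighted set systems, so the argument also proves Feige's threshold for maximum coverage with perfect completeness.

---

# Supplementary Material

## A Related Work

### A.1 Hardness of Coverage

Lund and Yannakakis [1994] connected two-prover games to covering problems. Decoding a cover by drawing a random label from each list is standard in this line of work. Feige [1998] obtained the threshold $1-1/e$ from a multi-prover protocol and a partition system whose points are functions from answers to provers. Moshkovitz [2015] replaced the protocol by Label Cover with agreement soundness, which Manurangsi [2019] uses for maximum coverage. Cohen-Addad et al. [2019, App. D] adapt Feige's reduction to games that are not right-regular, and remove weights by duplicating elements, as we do.

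Our tests are a form of Feige's partition system. In contrast to these works, the fixed set of provers is replaced by the set of all marked arrays with a given $y$. The choice of questions and the choice of a gadget point become a single product experiment, so agreement between provers never has to be analyzed.

### A.2 Gap Amplification

Feige's proof uses the parallel repetition theorem of Raz [1998]. Dinur and Steurer [2014] give a short proof for expanding projection games, and we use their collision value as a potential. Hiding a question among dummy questions is due to Feige and Kilian [2000]. The closest precedent for Proposition 3.1 is fortification [Moshkovitz, 2014], corrected and developed by Bhangale et al. [2015] and Bavarian et al. [2016]. From it we take the induction over rounds that splits according to earlier answers. The functions $w_0,w_1$ below are substrategies in the sense of Bavarian et al.

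That such games have small value is therefore a known phenomenon. The contribution here is the direct proof, in which independent clauses take the place of regularization, pseudorandom graphs, and a separate fortification theorem.

### A.3 Greedy Selection and Poisson Approximation

The proof of Theorem 4.2 is the classical greedy argument [Cornuéjols et al., 1977; Nemhauser et al., 1978]. Inequality (5) is a special case of known Poisson approximation bounds [Barbour and Hall, 1984]. Both are proved below for completeness.

## B Scope and Limitations

The reduction is polynomial for each fixed $\varepsilon$, as the theorem requires, but its instances are larger than Feige's. Proposition 3.1 concerns one specific game and does not reprove Raz's theorem. As in Theorem 4.5 of the source paper, $\mathcal T$ stays fixed during the greedy run.

The source paper also gives a radius calibration rule and a value certificate. Both are independent of the threshold, and we claim no improvement to either. The certificate (its Theorem 3.1) already reduces to the following observation. Let $\Phi_S=b+rM_S\circ q$, with $r>0$ and $b,q$ continuous on a compact set $X$. Suppose every point of $q(X)$ is within $\varepsilon$ of $\mathcal T$ in the pseudometric $\max_i|\langle d_i,s-s'\rangle|$. Each $M_S$ is $1$-Lipschitz in this pseudometric, so

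$$
\Phi_{[N]}\le\Phi_S+r\Big(\max_{\mathcal T}\,(M_{[N]}-M_S)+2\varepsilon\Big)\quad\text{on }X.
$$

Minimizing both sides gives the certificate.

## C Proof of Theorems

### C.1 Proof of Proposition 3.1

Write $y(z)=(x_1,\dots,x_k)$ and $\sigma(z)=(b_1,\dots,b_k)$, and put

$$
Q_t:=\mathbb E\sum_{a\in\{0,1\}^t}\mathbb P(b_{\le t}=a\mid x_{\le t})^2,\qquad Q_0=1.
$$

We show that, for $1\le t\le k$,

$$
Q_t\le(1-\gamma/3)\,Q_{t-1}+2^{t-1}/\sqrt\ell.\tag{1}
$$

Iterating (1) gives $Q_k\le(1-\gamma/3)^k+2^k/\sqrt\ell=\delta_k$, as required.

Fix a value of $x_{<t}$ and condition on it until the last line of the proof. Fix $a\in\{0,1\}^{t-1}$, let $W$ be the event $b_{<t}=a$, and put $w:=\mathbb P(W)$. The conditioning on $x_{<t}$ involves only the earlier rows and their marks. Hence row $t$ still consists of $\ell$ independent uniform clauses, and the position of its mark is still uniform and independent of $(A,\sigma,\mathbf 1_W)$.

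**The variance estimate.** Let $h$ be any function from the $3m$ literal occurrences of $\varphi$ to $[0,1]$. Let $o$ be the occurrence marked in row $t$, and let $\bar h$ be the average of $h$ over that row. Since $\bar h$ is a mean of $\ell$ independent $[0,1]$-valued variables, its standard deviation is at most $\eta:=1/(2\sqrt\ell)$. Averaging over the mark gives

$$
\mathbb E[\mathbf 1_W\,h(o)]=\mathbb E[\mathbf 1_W\,\bar h]
\le w\,\mathbb E\bar h+\mathbb E|\bar h-\mathbb E\bar h|
\le w\,\mathbb E\,h(o)+\eta.\tag{2}
$$

**First application.** For each variable $x$ occurring in $\varphi$ and each $\beta\in\{0,1\}$, put

$$
w_\beta(x):=\mathbb P(W,\ b_t=\beta\mid x_t=x).
$$

Let $\tau(x)$ be a bit $\beta$ maximizing $w_\beta(x)$, and let $g(x)$ be the maximum. Apply (2) to the function $h$ that equals $2/3$ on occurrences in clauses falsified by the assignment $\tau$, and $1$ elsewhere. Then $\mathbb E\,h(o)\le1-\gamma/3$. In an entry falsified by $\tau$, the label $\sigma$ differs from $\tau$ in at least one of the three positions, because $\sigma$ satisfies that entry. Averaging over the three positions of the marked entry therefore gives

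$$
\mathbb E\,g(x_t)=\mathbb P\big(W,\ b_t=\tau(x_t)\big)
\le\mathbb E[\mathbf 1_W\,h(o)]
\le(1-\gamma/3)\,w+\eta.\tag{3}
$$

**Second application.** We have $w_0^2+w_1^2\le(w_0+w_1)\,g$ and $w_0(x)+w_1(x)=\mathbb P(W\mid x_t=x)$. Apply (2) with $h(o)=g(x_t)$, and then use (3):

$$
\mathbb E\big[w_0(x_t)^2+w_1(x_t)^2\big]
\le\mathbb E[\mathbf 1_W\,g(x_t)]
\le w\,\mathbb E\,g(x_t)+\eta
\le(1-\gamma/3)\,w^2+2\eta.\tag{4}
$$

Summing (4) over the $2^{t-1}$ strings $a$ and averaging over $x_{<t}$ gives (1). ∎

### C.2 Proof of Theorem 3.2

**Part 1.** Let $\tau$ satisfy $\varphi$, and select every array together with the label induced by $\tau$. Given a test with marked variables $y$, put $a=\tau(y)$. The pair selected for the array of $z_a$ covers the test.

**Part 2.** We use the following inequality, valid for $u_1,\dots,u_n\in[0,\theta]$ with $\theta\le1$:

$$
\prod_i(1-u_i)\ \ge\ e^{-\sum_iu_i}-\theta.\tag{5}
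$$

It follows by induction on $n$. Indeed, for $v\ge0$ and $u\in[0,\theta]$, the bound $1-u\ge e^{-u}-u^2$ gives

$$
(1-u)(e^{-v}-\theta)\ \ge\ e^{-v-u}-u^2-\theta+u\theta\ \ge\ e^{-v-u}-\theta.
$$

Let $|S|\le B$ and $L(A):=\{\sigma:(A,\sigma)\in S\}$. Draw a uniform marked array $z$, with underlying array $A$ and marked variables $y$. Let $H_a$ be the event that $\sigma(z)=a$ for some $\sigma\in L(A)$, and put

$$
\pi_y(a):=\mathbb P(H_a\mid y),\qquad
\theta_y:=\max_a\pi_y(a),\qquad
\lambda_y:=\mathbb E\big[\,|L(A)|\ \big|\ y\big].
$$

At most $|L(A)|$ of the events $H_a$ occur, so $\sum_a\pi_y(a)\le\lambda_y$. Since $A$ is uniform among $B$ arrays, $\mathbb E\lambda_y=|S|/B\le1$. The members $z_a$ of a random test are independent given $y$. Thus (5) and Jensen's inequality give

$$
1-\operatorname{cov}(S)=\mathbb E\prod_a\big(1-\pi_y(a)\big)
\ \ge\ \mathbb E\,e^{-\lambda_y}-\mathbb E\,\theta_y
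\ \ge\ \frac1e-\mathbb E\,\theta_y.\tag{6}
$$

It remains to bound $\mathbb E\,\theta_y$. Independently of the marks, choose $\sigma$ uniformly from $L(A)$, or take a fixed label of $A$ if $L(A)$ is empty. Put $\rho_y(a):=\mathbb P(\sigma(z)=a\mid y)$. For every $z$ in $H_a$, this choice gives $\sigma(z)=a$ with probability at least $1/|L(A)|$. By Cauchy–Schwarz, with the ratio read as $0$ outside $H_a$,

$$
\pi_y(a)^2\ \le\ \lambda_y\,\mathbb E\Big[\frac{\mathbf 1_{H_a}}{|L(A)|}\ \Big|\ y\Big]\ \le\ \lambda_y\,\rho_y(a).
$$

Hence $\theta_y\le(\lambda_y\max_a\rho_y(a))^{1/2}$. Two more uses of Cauchy–Schwarz, together with $\mathbb E\lambda_y\le1$ and Proposition 3.1, give

$$
\mathbb E\,\theta_y
\ \le\ \Big(\mathbb E\max_a\rho_y(a)\Big)^{1/2}
\ \le\ \Big(\mathbb E\sum_a\rho_y(a)^2\Big)^{1/4}
\ \le\ \delta_k^{1/4}.\tag{7}
$$

Substituting (7) into (6) completes the proof. ∎

### C.3 Proof of Theorem 4.1

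Choose a constant $k$ with $\delta_k^{1/4}\le\varepsilon/2$. Let $\Omega$ be the set of tests, let $\mu(\omega)$ be the probability of the test $\omega$, and put $K:=\lceil2/\varepsilon\rceil\,|\Omega|$.

Give each test $\omega$ its own block of $\lceil K\mu(\omega)\rceil$ coordinates. The total number $p$ of coordinates satisfies $K\le p\le K+|\Omega|$. Let $\mathcal T$ be the standard basis of $\mathbb R^p$. For each pair $(A,\sigma)$, include the atom that equals $1$ on the blocks of the tests it covers and $0$ elsewhere. Keep the budget $B$.

Now $F(S)$ is the fraction of coordinates that belong to covered tests. It equals $1$ if every test is covered, and in all cases

$$
F(S)\le\frac{K\operatorname{cov}(S)+|\Omega|}{K}\le\operatorname{cov}(S)+\frac\varepsilon2.
$$

By Theorem 3.2, a satisfiable formula gives $\mathrm{OPT}=1$, and a $\gamma$-unsatisfiable formula gives $\mathrm{OPT}\le1-1/e+\varepsilon$.

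There are at most $8^{k\ell}B$ atoms, exactly $R:=(3\ell)^kB$ marked arrays, and at most $R^{2^k}$ tests. If $R_y$ marked arrays have marked variables $y$, then each test with these variables has probability $R_y^{\,1-2^k}/R$. Since $k$ and $\ell$ are constants and $B=m^{k\ell}$, the instance can be written down in deterministic polynomial time. The claim follows from Theorem 2.1. ∎

### C.4 Proof of Theorem 4.2

If $B\ge N$, greedy selects every index and is optimal. Otherwise let $S^\star$ be optimal. For every set $S$ and direction $s$, since $M_S(s)\ge0$,

$$
M_{S^\star}(s)-M_S(s)\le\sum_{i\in S^\star}\max\{0,\langle d_i,s\rangle-M_S(s)\}
=\sum_{i\in S^\star}\big(M_{S\cup\{i\}}(s)-M_S(s)\big).
$$

Averaging over $\mathcal T$ shows that $\mathrm{OPT}-F(S)$ is at most $B$ times the largest marginal gain at $S$. Each greedy step therefore multiplies $\mathrm{OPT}-F(S)$ by at most $1-1/B$. Since $F(\emptyset)=0$,

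$$
\mathrm{OPT}-F(S_{\rm greedy})\le(1-1/B)^B\,\mathrm{OPT}\le\mathrm{OPT}/e.\qquad∎
$$

### C.5 Proof of Corollary 4.3

Greedy evaluates $F$ at most $O(N^2)$ times, and Theorem 4.2 gives its factor. Suppose a polynomial time algorithm attains the factor $1-1/e+\varepsilon$, where we may assume $\varepsilon<1/e$. Run it on the instances of Theorem 4.1 with parameter $\varepsilon/2$. Its output has value at least $1-1/e+\varepsilon$ in the first case and at most $1-1/e+\varepsilon/2$ in the second. Comparing this value with a fixed rational number between the two bounds decides an NP hard problem, so $P=NP$. ∎
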